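# A strongly convergent volumetric level bundle method, with optimal oracle complexity when the optimal value is known

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a convex function, with subgradients bounded on bounded sets, over a closed convex subset of a Hilbert space. Given target levels that approach the optimal value from above, the level method of Bello Cruz and de Oliveira converges strongly to the solution nearest to the starting point. It evaluates the objective only in the ball whose diameter joins these two points. We give a method that has both properties under the same assumptions and stores at most $m+2$ affine functions, for any chosen $m\ge1$. If the levels are sufficiently accurate, for instance equal to the optimal value, and $m$ is a suitable constant multiple of $n$, it finds an $\varepsilon$-solution in
$$O\big(n\log(2LD/\varepsilon)+(w_nD/\varepsilon)^2\big)$$
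oracle calls. Here $D$ is the diameter of the ball, $L$ bounds the subgradients on it, and $w_n$ is their Kolmogorov $n$-width. For small $\varepsilon$ this bound is optimal, up to an absolute constant, among deterministic methods, even those with unlimited memory and unrestricted evaluation points. In dimension $n$, with known optimal value, the best function value converges linearly with ratio $1-\Omega(1/n)$ for every convex objective. Under a Hölderian error bound the whole sequence of iterates converges linearly as well.

**Keywords** Convex minimization · Level bundle method · Strong convergence · Volumetric barrier · Oracle complexity

## 1 Introduction

This paper concerns the problem
$$f^*:=\min_{x\in C}f(x),\tag{1}$$
in which $C$ is a closed convex subset of a real Hilbert space $\mathcal H$ and $f:\mathcal H\to\mathbb R$ is convex and continuous. An oracle returns $f(x)$ and one subgradient at a given point $x$. We assume throughout that $\partial f$ is bounded on bounded sets and that the solution set $S^*$ is nonempty. Given a starting point $x_0\in C\setminus S^*$, put
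$$x_*:=P_{S^*}(x_0),\qquad D:=\|x_*-x_0\|,\qquad B_*:=\{x:\langle x-x_0,x_*-x\rangle\ge0\}.$$
Thus $B_*$ is the closed ball with diameter $[x_0,x_*]$. Neither $D$ nor $B_*$ is known to the algorithm.

### 1.1 Some strongly convergent methods and their rates

Bello Cruz and de Oliveira [4], building on [3] and on the scheme of Haugazeau [2,6], obtain each iterate $x_k$ by projecting $x_0$ onto an outer approximation of a level set. Their target levels are required to satisfy
$$f(x_k)>f_k^{\rm lev}\ge f^*\quad\text{for all }k,\qquad \lim_{k\to\infty}f_k^{\rm lev}=f^*.\tag{2}$$
They prove [4, Theorem 3.4 and Corollary 2.4] that, with a bundle of bounded size,

(a) the sequence $\{x_k\}$ converges strongly to $x_*$;

(b) every point at which $f$ is evaluated belongs to $C\cap B_*$.

The main application is the computation of minimal norm solutions of consistent systems, where $f^*=0$ is known. Property (b) implies that the method never overshoots, and that the behavior of $f$ away from $B_*$ is irrelevant.

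No rate is stated in [4]. For $f_k^{\rm lev}=f^*$, its inequalities (13) and (14) give $O(\varepsilon^{-2})$ oracle calls to reach $f(x_k)\le f^*+\varepsilon$. Pang [16] proved a sublinear rate for the iterates of Haugazeau's method under a linear error bound, and showed that convergence can be sublinear even for two halfplanes. The proximal bundle method of [19] needs no target levels and keeps its stability centers in $B_*$, but this guarantee does not cover its null steps. For smooth and composite problems, Tikhonov regularization combines (a) with polynomial rates; see, e.g., [10].

For general Lipschitz functions, the known bounds for the level methods in [7–9,12] are also of order $\varepsilon^{-2}$. Linear rates require more structure, such as piecewise smoothness together with quadratic growth [13].

In $\mathbb R^n$ much more is possible. Vaidya's volumetric cutting-plane method [1,18] needs $O(n\log(1/\varepsilon))$ oracle calls as $\varepsilon\to0$, which is optimal [14]; see [11,17,20] for later developments. Such methods evaluate $f$ near the center of a localization set. As far as we know, none of them has property (b).

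### 1.2 Enriching the projection step with a volumetric barrier

We show that (a) and (b) are compatible with the optimal number of oracle calls. To state the result in an arbitrary Hilbert space, we use the Kolmogorov widths
$$w_n:=\inf_{\dim G\le n}\ \sup\{\operatorname{dist}(g,G):g\in\partial f(x),\ x\in C\cap B_*\},\qquad L:=w_0,$$
where $G$ ranges over linear subspaces. We always have $w_n\le L<\infty$. Moreover, $w_n=0$ if $\mathcal H=\mathbb R^n$, or if $f$ depends on $x$ only through $n$ continuous linear functionals.

Apart from the levels, our algorithm has a single parameter, the bundle size $m\ge1$. We prove the following.

- Under (2), it has properties (a) and (b).
- If, in addition, $f_k^{\rm lev}\le f^*+\varepsilon/2$ for all $k$, where $0<\varepsilon\le LD$, and $m=20000\,n$ with $n\ge1$, it finds an $\varepsilon$-solution within
$$O\Big(n\log\frac{2LD}{\varepsilon}+\frac{w_n^2D^2}{\varepsilon^2}\Big)\tag{3}$$
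oracle calls. The implied constant is absolute. The algorithm does not know $L$, $D$, $w_n$ or a good subspace $G$.
- For $\varepsilon\le LD/(32n)$, no deterministic method has a worst-case bound of smaller order, even if it knows $f^*$.

The algorithm replaces the projection of $x_0$ by the minimizer of $\beta\|x-x_0\|^2$ plus a volumetric barrier. The barrier, and the rule of discarding cuts with small leverage scores, are due to Vaidya [18]. Its regularized form, combined with a quadratic term, appears in Lee, Sidford and Wong [11]. A proximal term was combined with the analytic barrier by Nesterov [15]. Aggregation of level constraints is taken from Kiwiel [8].

The new ingredient is the choice of $\beta$. If $\beta$ is too small, the barrier can push the iterate out of $B_*$. If it is too large, the method reduces to a plain projection. We show that a computable value of $\beta$ guarantees (b), and that the total variation of $\log\beta$ is only $O(\log(2LD/\varepsilon))$.

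Section 2 collects the properties of the barrier. Section 3 presents the algorithm and proves the main result, Theorem 3.4. Section 4 contains the lower bound and some comparisons, and Section 5 concludes.

## 2 Preliminary material

We write $q(x):=\|x-x_0\|^2$ and fix the constant $\tau:=10^{-4}$. We shall often use the identity
$$q(z)-q(y)=2\langle y-x_0,z-y\rangle+\|z-y\|^2.\tag{4}$$
In particular,
$$\|x-x_*\|^2\le D^2-q(x)\qquad\text{for all }x\in B_*.\tag{5}$$

We begin with the usual aggregation principle.

**Lemma 2.1** *Let $\Theta$ be a finite convex function on a convex set $U$. Let $a_1,\dots,a_r$ be affine functions that are all less than $t$ at some point of $U$. If $\bar x$ minimizes $\Theta$ on $\{x\in U:a_i(x)\le t\text{ for all }i\}$, then it minimizes $\Theta$ on $\{x\in U:\bar a(x)\le t\}$ for some convex combination $\bar a$ of the $a_i$.*

*Proof* By Slater's condition there are multipliers $\mu_i\ge0$ such that $\Theta(x)+\sum_i\mu_i(a_i(x)-t)\ge\Theta(\bar x)$ on $U$. Take weights proportional to the $\mu_i$, or arbitrary weights if all $\mu_i$ vanish. ∎

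Given finitely many nonzero vectors $g_j$ and weights $c_j>0$, $j\in J$, define
$$M:=I+\sum_{j\in J}c_j\,g_j\otimes g_j,\qquad v(c):=\log\det M,\qquad \sigma_j:=c_j\langle g_j,M^{-1}g_j\rangle.$$
Determinants and traces are taken on any finite-dimensional subspace containing the $g_j$. The numbers $\sigma_j=\partial v/\partial\log c_j$ are called *leverage scores*. They belong to $(0,1)$.

**Lemma 2.2**

(i) *The function $v$ is nondecreasing and convex in the variables $\log c_j$. Moreover,*
$$0\le v(c)\le\sum_j\log(1+c_j\|g_j\|^2),\qquad v(\theta c)\le v(c)+|J|\log\theta\quad(\theta\ge1).$$

(ii) *Adding a vector $g$ with weight $\gamma$ increases $v$ by $\log(1+\gamma\langle g,M^{-1}g\rangle)$.*

(iii) *Deleting $i\in J$ changes $v$ by $\log(1-\sigma_i)$. The new scores satisfy*
$$\sigma_j\le\sigma_j'\le\frac{\sigma_j}{1-\sigma_i},\qquad\sum_{j\ne i}(\sigma_j'-\sigma_j)\le\sigma_i.$$

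(iv) *For every finite-dimensional subspace $G$,*
$$\sum_j\sigma_j\le\dim G+\sum_jc_j\operatorname{dist}(g_j,G)^2.$$

*Proof* By the Cauchy–Binet formula,
$$\det M=\sum_{J'\subset J}d_{J'}\prod_{j\in J'}c_j,$$
where $d_{J'}$ is the Gram determinant of $(g_j)_{j\in J'}$. Here $d_\emptyset=1$ and $0\le d_{J'}\le\prod_{j\in J'}\|g_j\|^2$. Together with the convexity of log-sum-exp, this gives (i).

Item (ii) and the first claim in (iii) are the determinant formula for a rank-one update. By the Cauchy–Schwarz inequality, $c_i\langle g_i,z\rangle^2\le\sigma_i\langle z,Mz\rangle$ for all $z$. Hence the operator $M'$ obtained by deleting $i$ satisfies $(1-\sigma_i)M\preceq M'\preceq M$, which gives the bounds on $\sigma'_j$. Also,
$$\sum_{j\ne i}\sigma_j'=\operatorname{tr}(I-M'^{-1})\le\operatorname{tr}(I-M^{-1})=\sum_j\sigma_j.$$
For (iv), compute the last trace using $I-M^{-1}\preceq I$ on $G$ and $I-M^{-1}\preceq M-I$ on $G^\perp$. ∎

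For the rest of this section, fix the following data:

- at most $m$ affine functions $\ell_j$, $j\in J$, with nonzero gradients $g_j$;
- numbers $t<T$;
- a nonempty closed convex set $K$ on which every $\ell_j$ is at most $t$.

Put $s_j:=T-\ell_j$. For $\beta>0$, define
$$V_\beta(x):=\log\det\Big(I+\sum_{j\in J}\frac{g_j\otimes g_j}{\beta s_j(x)^2}\Big),\qquad F_\beta:=\beta q+V_\beta.\tag{6}$$
By Lemma 2.2(i), $V_\beta$ is convex on the open set where all $s_j$ are positive. It is also smooth there, so $F_\beta$ has a unique minimizer $y$ on $K$. We denote by $\sigma_j$ the leverage scores at $y$, and set
$$p:=P_K(x_0),\qquad\Phi(\beta):=\min_KF_\beta-\beta q(p).\tag{7}$$
For a given $z\in K$ we write $r_j:=s_j(z)/s_j(y)>0$.

**Lemma 2.3** *For all $z\in K$ and $\beta'>0$,*
$$\beta\langle y-x_0,z-y\rangle\ge\sum_j\sigma_j(r_j-1)\ge-m,\tag{8}$$
$$\Phi(\beta')\ge\Phi(\beta)-m\,|\log(\beta'/\beta)|.\tag{9}$$

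*Proof* The derivative of $V_\beta$ at $y$ in the direction $z-y$ is $-2\sum_j\sigma_j(r_j-1)$. The first inequality in (8) is therefore the optimality condition for $y$. The second holds because $r_j>0$ and $\sigma_j<1$.

If $\beta'\ge\beta$, then (9) follows from $q\ge q(p)$ on $K$ and $V_{\beta'}\ge V_\beta-m\log(\beta'/\beta)$.

If $\beta'=\theta\beta$ with $\theta<1$, let $z$ minimize $F_{\beta'}$ on $K$ and put $\tilde z:=p+\theta(z-p)\in K$. Then
$$\beta(q(\tilde z)-q(p))\le\beta'(q(z)-q(p)),\qquad \beta s_j(\tilde z)^2\ge\theta\beta's_j(z)^2.$$
The second inequality gives $V_\beta(\tilde z)\le V_{\beta'}(z)+m\log(1/\theta)$, and (9) follows. ∎

The next two results show that adding a cut at $y$ gains more than deleting a cut with a small score loses. They are analogues of the two basic estimates in [18].

**Proposition 2.4** *Suppose that $\sigma_j\ge\tau$ for all $j\in J$. Let $\ell$ be a continuous affine function with $\ell(y)\ge T$, and let $F_\beta^+$ be defined as in (6) after adding $\ell$ to the family. Then*
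$$F_\beta^+(z)\ge F_\beta(y)+4\tau\qquad\text{for all }z\in K\text{ with }\ell(z)<T.$$

*Proof* Put $d:=z-y$ and $\chi(r):=r-1-\log r\ge0$. Convexity in Lemma 2.2(i) gives
$$V_\beta(z)\ge V_\beta(y)-2\sum_j\sigma_j\log r_j.\tag{10}$$
Combining this with (4) and (8), we get
$$F_\beta(z)-F_\beta(y)\ge\beta\|d\|^2+2\tau\sum_j\chi(r_j).$$
Since $F_\beta^+\ge F_\beta$, we may assume that the right-hand side is less than $4\tau$. Then $\sum_j\chi(r_j)<2$, and so $r_j>e^{-3}$ for every $j$. Taylor's formula gives $\chi(r)\ge(r-1)^2/(2\max\{1,r\}^2)$. Hence $(1-1/r_j)^2\le2e^6\chi(r_j)$.

Let $M$ be the operator in (6) at the point $z$. As $\langle g_j,d\rangle=s_j(y)-s_j(z)$,
$$\beta\langle d,Md\rangle=\beta\|d\|^2+\sum_j(1-1/r_j)^2\le4\tau+4e^6<2000.$$
Let $g$ be the gradient of $\ell$ and $s:=T-\ell(z)$. Then $0<s\le-\langle g,d\rangle$, and therefore
$$\beta s^2\le\beta\langle d,Md\rangle\langle g,M^{-1}g\rangle\le2000\,\langle g,M^{-1}g\rangle.$$
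By Lemma 2.2(ii),
$$F_\beta^+(z)\ge F_\beta(z)+\log(1+1/2000)\ge F_\beta(y)+4\tau.\qquad∎$$

**Proposition 2.5** *Suppose that $\sigma_i<\tau$, and let $F_\beta^-$ be defined as in (6) after deleting $i$ from $J$. Then*
$$F_\beta^-(z)\ge F_\beta(y)-\tfrac72\tau\qquad\text{for all }z\in K.$$

*Proof* Let $\sigma_j'$ be the scores at $y$ after the deletion. Inequality (10) does not use the optimality of $y$, so it holds for the smaller family with these scores. Together with Lemma 2.2(iii), (4), (8) and $r_i>0$, it gives
$$F_\beta^-(z)-F_\beta(y)\ge\log(1-\sigma_i)-2\sigma_i+2\sum_{j\ne i}\big[\sigma_j(r_j-1)-\sigma_j'\log r_j\big].$$
As a function of $r_j$, the bracket is smallest at $\kappa_j:=\sigma_j'/\sigma_j$. Since $\log\kappa_j\le\kappa_j-1$, it is at least $-(\sigma_j'-\sigma_j)(\kappa_j-1)$. By Lemma 2.2(iii), the brackets therefore sum to at least $-\sigma_i^2/(1-\sigma_i)$. Thus
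$$F_\beta^-(z)-F_\beta(y)\ge-\frac{\sigma_i}{1-\sigma_i}-2\sigma_i-\frac{2\sigma_i^2}{1-\sigma_i}=-\frac{3\sigma_i}{1-\sigma_i}\ge-\tfrac72\tau.\qquad∎$$

## 3 Strongly convergent volumetric level bundle method

The oracle call at $x_j$ provides $g_j\in\partial f(x_j)$ and the linearization $\ell_j(x):=f(x_j)+\langle g_j,x-x_j\rangle$. The algorithm keeps a stability center $\hat x$, a bundle $J$ of linearizations, and a set $A$ of at most three further affine minorants of $f$. Only the bundle enters the barrier.

**Algorithm 1**

**Step 0** (Initialization) Choose $m\ge1$. Call the oracle at $x_0$ and obtain $f_0^{\rm lev}$. Set $\hat x=x_0$, $f^{\rm lev}=f_0^{\rm lev}$, $J=\{0\}$, $A=\emptyset$, $\omega=0$ and $k=0$.

**Step 1** (Projection) Set
$$\Delta=f(\hat x)-f^{\rm lev},\qquad t=f^{\rm lev}+\tfrac12\Delta,\qquad T=f^{\rm lev}+\tfrac34\Delta,$$
$$K=\{x\in C:\ \ell_j(x)\le t\ \ (j\in J),\quad a(x)\le t\ \ (a\in A)\}.\tag{11}$$
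Compute $p=P_K(x_0)$ and set
$$h=q(p)-q(\hat x),\qquad\beta=\frac{\omega}{\Delta^2}+\frac{20m}{h}.\tag{12}$$

**Step 2** (Centering) Compute the minimizer $y$ of $F_\beta$ on $K$, and the scores $\sigma_j$ at $y$.

**Step 3** (Aggregation) Replace $A$ by the two aggregates that Lemma 2.1 provides for the problems solved in Steps 1 and 2.

**Step 4** (Bundle management) If $\sigma_i<\tau$ for some $i\in J$, remove one such $i$ from $J$, add $\ell_i$ to $A$, and go to Step 1 (*compression*). Otherwise, if $|J|=m$, set $\omega=2\beta\Delta^2$ and go to Step 1 (*reweighting*).

**Step 5** (Oracle call) Set $k=k+1$ and $x_k=y$. Call the oracle at $x_k$, obtain $f_k^{\rm lev}$, and add $k$ to $J$.

**Step 6** (Descent test) If $f(x_k)<T$, set $\hat x=x_k$ and $f^{\rm lev}=\min\{f^{\rm lev},f_k^{\rm lev}\}$ (*descent step*). Otherwise leave them unchanged (*null step*). Go to Step 1.

Some remarks are in order.

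- At all times $|J|\le m$ and $|J|+|A|\le m+2$.
- In Step 3, Lemma 2.1 is applied to all the affine constraints in (11). We take $U=C$ for the projection, and $U=\{x\in C:s_j(x)>0\text{ for all }j\in J\}$ for the centering problem. The constraint functions are minorants of $f$ and $t>f^*$, so $x_*$ is a Slater point. In particular, $x_*\in K$ and $h\le q(p)\le D^2$.
- Let $\tilde K$ be the set (11) formed with $A$ as it stands after Step 3. Then $\tilde K\supset K$, and $p$ and $y$ still solve their problems on $\tilde K$. We apply the results of Section 2 with $\tilde K$ in place of $K$.

A *cycle* runs from one execution of Step 1 to the next. It ends with a compression, a reweighting, a null step or a descent step. Primes denote the quantities of the following cycle. We write $\hat x_k$ for the stability center after $x_k$ has been processed.

### 3.1 Convergence analysis

We assume (2) throughout this subsection. The first result explains the choice of $\beta$ in (12).

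**Proposition 3.1** *The algorithm is well defined. In every cycle $h>0$, and:*

(i) *$y\in(C\cap B_*)\setminus S^*$ and $q(\hat x)<q(p)\le q(y)\le q(p)+h/10$;*

(ii) *$K'\subset\tilde K$ and $T'\le T$, so that $q(p')\ge q(p)$;*

(iii) *$h'=h$ after a compression or a reweighting, $h'\ge h$ after a null step, and $h'\ge h/8$ after a descent step.*

*Proof* In the first cycle, $\ell_0(p)\le t=\ell_0(x_0)-\Delta/2$. Hence
$$h\ge\frac{\Delta^2}{4L^2}>0\qquad\text{in the first cycle.}\tag{13}$$

Consider any cycle in which $h>0$ and all previous evaluation points lie in $C\setminus S^*$. Their subgradients are then nonzero, so Section 2 applies. By (8) and (12),
$$\langle y-x_0,z-y\rangle\ge-h/20\qquad\text{for all }z\in\tilde K.\tag{14}$$
Taking $z=p$ and using (4), we obtain the inequalities in (i). Identity (4) also gives
$$\langle y-x_0,\hat x-y\rangle\le\tfrac12(q(\hat x)-q(y))\le-h/2.\tag{15}$$

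Let $Z$ be the set defined like $\tilde K$, but at the lower level $f^{\rm lev}+\frac38\Delta$. Each affine function defining $\tilde K$ is at most $f(\hat x)=f^{\rm lev}+\Delta$ at $\hat x$. Since $\frac15+\frac45\cdot\frac38=\frac12$, we have
$$\tfrac15\hat x+\tfrac45z\in\tilde K\qquad\text{for all }z\in Z.$$
Inserting this point into (14) and using (15), we get
$$-\frac h{20}\le-\frac h{10}+\frac45\langle y-x_0,z-y\rangle.$$
That is,
$$\langle y-x_0,z-y\rangle\ge h/16\qquad\text{for all }z\in Z.\tag{16}$$
As $f^{\rm lev}\ge f^*$, the set $Z$ contains $S^*$. Thus (16) shows that $y\in B_*$ and $y\notin S^*$, which completes (i).

After a compression or a reweighting, $K'=\tilde K$. After a null step, $K'\subset\tilde K$. In these three cases $\hat x$, $t$ and $T$ do not change, so (ii) and (iii) hold.

After a descent step, $\Delta'>0$ by (2), and
$$T'<f(y)<T,\qquad t'<\tfrac12(T+f^{\rm lev})=f^{\rm lev}+\tfrac38\Delta.$$
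Hence $K'\subset Z\subset\tilde K$. By (4) and (16), $h'=q(p')-q(y)\ge h/8$. Induction on the cycles finishes the proof. ∎

Since no iterate is a solution, the choice $f_k^{\rm lev}\equiv f^*$ always satisfies (2).

**Lemma 3.2** *Let $0\le n\le m/20000$. Then $\omega$ is nondecreasing and never exceeds $64w_n^2/\tau$. There are finitely many reweightings and infinitely many oracle calls.*

*Proof* At a reweighting, all $m$ scores are at least $\tau$. We also have $s_j(y)\ge T-t=\Delta/4$, and all $x_j$ lie in $C\cap B_*$. Taking the infimum over $G$ in Lemma 2.2(iv), we obtain
$$m\tau\le n+\frac{16mw_n^2}{\beta\Delta^2}.$$
Since $n\le m\tau/2$, it follows that $\omega'=2\beta\Delta^2\le64w_n^2/\tau$. By (12), $\omega'>2\omega$, so reweightings are finite in number. Each compression reduces $|J|$, and only an oracle call increases it. This proves the last claim. ∎

We measure progress by the potential $\Phi=\Phi(\beta)$ of (7), formed with the data of the current cycle. Lemma 2.2(i), together with $s_j(p)\ge\Delta/4$ and $\beta\ge20/D^2$, gives
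$$0\le\Phi\le V_\beta(p)\le m\log\Big(1+\frac{L^2D^2}{\Delta^2}\Big).\tag{17}$$
With $\log_+:=\max\{\log,0\}$, we assign to each cycle the nonnegative cost
$$E:=m\Big|\log\frac{\beta'}{\beta}\Big|+40m\log_+\frac{h'}h+\frac{\omega'}{\Delta'^2}\big(q(p')-q(p)\big).\tag{18}$$

**Lemma 3.3** *In every cycle,*
$$\Phi'-\Phi+E\ \ge\ \begin{cases}4\tau&\text{for a null step,}\\ -\frac72\tau&\text{for a compression,}\\ 0&\text{for a reweighting,}\\ -40m&\text{for a descent step.}\end{cases}$$

*Proof* After a compression, $K'=\tilde K$, $p'=p$ and $\beta'=\beta$. The claim is then Proposition 2.5.

In the other three cases, $K'\subset\tilde K$, $T'\le T$ and $J'\supset J$. By Lemma 2.2(i)–(ii), the new barrier is at least the old one on $K'$ when both are formed with $\beta'$. Applying (9) to the old data, we obtain
$$\Phi'\ge\Phi-m|\log(\beta'/\beta)|-\beta'\big(q(p')-q(p)\big).\tag{19}$$
For a reweighting, $p'=p$, and the claim follows.

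For a descent step, Proposition 3.1 gives
$$q(p')-q(p)=h'+q(y)-q(p)\le h'+h/10\le2h'.$$
The term $20m/h'$ of $\beta'$ thus costs at most $40m$ in (19). The remaining terms are included in $E$.

For a null step, $q(p')-q(p)=h'-h$, and $\omega/\Delta^2$ does not change. If $h'>2h$, the claim follows from (19), because
$$20m\,\frac{h'-h}{h'}+4\tau\le20m+4\tau\le40m\log2.$$
Suppose that $h'\le2h$. Step 5 was reached, so all scores are at least $\tau$. The new linearization has the value $f(y)\ge T$ at $y$, and is at most $t<T$ on $K'$. Proposition 2.4, followed by (9) for the new data, gives
$$\Phi'\ge\Phi+4\tau-\beta(h'-h)-m|\log(\beta'/\beta)|.$$
Finally, $20m(h'/h-1)\le40m\log(h'/h)$ for $1\le h'/h\le2$. ∎

We can now prove the main result.

**Theorem 3.4** *Assume that $S^*\ne\emptyset$, that $\partial f$ is bounded on bounded sets, and that the levels satisfy (2). Run Algorithm 1 from $x_0\in C\setminus S^*$ with any $m\ge1$.*

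(i) *All evaluation points $x_k$ belong to $C\cap B_*$, and the whole sequence $\{x_k\}$ converges strongly to $x_*=P_{S^*}(x_0)$.*

(ii) *Let $0\le n\le m/20000$ and $0<\varepsilon\le LD$. Suppose in addition that*
$$f_k^{\rm lev}\le\tfrac12\big(f^*+f(x_k)\big)\quad\text{whenever }f(x_k)>f^*+\varepsilon,\tag{20}$$
*which holds if $f_k^{\rm lev}\le f^*+\varepsilon/2$ for all $k$. Then $f(\hat x_k)\le f^*+\varepsilon$ for all*
$$k>c_0\Big(m\log\frac{2LD}{\varepsilon}+\frac{w_n^2D^2}{\varepsilon^2}\Big),$$
*where $c_0$ is an absolute constant.*

*Proof* (i) The inclusion was shown in Proposition 3.1.

Suppose that there are only finitely many descent steps. By Lemma 3.2, from some cycle on only null steps and compressions occur, and there are infinitely many null steps. From that cycle on, $\Delta$ and $\omega$ are constant, $h$ is nondecreasing and bounded, and $\beta$ is nonincreasing and bounded away from zero. Hence the costs $E$ have a finite sum. Any stretch of these cycles with $N$ null steps contains at most $N+m$ compressions. Lemma 3.3 then implies that $\Phi$ is unbounded, contrary to (17).

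So there are infinitely many descent steps, and $f^{\rm lev}\to f^*$ by (2). At each descent step,
$$f(\hat x')<\tfrac34f(\hat x)+\tfrac14f^{\rm lev}.$$
The nonincreasing sequence $\{f(\hat x_k)\}$ therefore tends to $f^*$. The bounded sequence $\{\hat x_k\}\subset C$ has a weak cluster point, which lies in $S^*$ by weak lower semicontinuity of $f$. Since $q$ is weakly lower semicontinuous and $q(\hat x_k)$ is nondecreasing, $\lim_kq(\hat x_k)\ge D^2$.

Proposition 3.1(i) gives $q(x_k)\ge q(\hat x_k)$. By (5),
$$\|x_k-x_*\|^2\le D^2-q(\hat x_k)\longrightarrow0.\tag{21}$$

(ii) Suppose that $f(\hat x_N)>f^*+\varepsilon$. Consider the cycles from the first one to the one that produces $x_{N+1}$. Put $\Lambda:=\log(2LD/\varepsilon)\ge\log2$. All implied constants below are absolute. By (20), in each of these cycles
$$\tfrac12\varepsilon<\tfrac12\big(f(\hat x)-f^*\big)\le\Delta\le f(\hat x)-f^*.\tag{22}$$

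Let $d$ be the number of descent steps among $x_1,\dots,x_N$. Each of them lowers $f(\hat x)$ by at least $\Delta/4$, so it multiplies $f(\hat x)-f^*$ by at most $7/8$. Since $f(x_0)-f^*\le LD$, we have $d=O(\Lambda)$.

We next sum the three terms of (18) over all these cycles except the last.

*The term in $h$.* By (13) and (22), initially $h\ge\varepsilon^2/(16L^2)$. We always have $h\le D^2$, and the total decrease of $\log h$ is at most $d\log8$ by Proposition 3.1(iii). Consequently $\log(D^2/h)=O(\Lambda)$ in every cycle, and
$$\sum\log_+(h'/h)=O(\Lambda).\tag{23}$$

*The term in $\beta$.* Lemma 3.2 and (22) give
$$\frac{\omega}{\Delta^2}\le\frac{256\,w_n^2}{\tau\varepsilon^2}\le\frac{256\,L^2}{\tau\varepsilon^2}.\tag{24}$$
By (12) and the bound on $\log(D^2/h)$, the quantity $\log(\beta D^2/m)$ thus stays between $0$ and $O(\Lambda)$. As $\omega$ is nondecreasing,
$$\log_+(\beta/\beta')\le2\log_+(\Delta'/\Delta)+\log_+(h'/h).$$
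The gap $\Delta$ changes only at descent steps, where $\Delta'\le2\Delta$ by (22). By (23), the total decrease of $\log\beta$ is $O(\Lambda)$. Its total variation is at most the length of its range plus twice its total decrease, and so is also $O(\Lambda)$.

*The term in $q(p)$.* The numbers $q(p)$ are nondecreasing and lie in $[0,D^2]$. By (24), this term sums to $O(w_n^2D^2/\varepsilon^2)$.

Altogether, $\sum E=O(m\Lambda+w_n^2D^2/\varepsilon^2)$. The cycles in this sum include $N-d$ null steps, $d$ descent steps and at most $N+1$ compressions. The first potential is nonnegative, and the last is $O(m\Lambda)$ by (17) and (22). Summing Lemma 3.3, we obtain
$$4\tau(N-d)-\tfrac72\tau(N+1)-40md\le O\Big(m\Lambda+\frac{w_n^2D^2}{\varepsilon^2}\Big).$$
Since $d=O(\Lambda)$, this gives $N=O(m\Lambda+w_n^2D^2/\varepsilon^2)$. ∎

**Corollary 3.5** *Suppose that $w_n=0$ for some $n\ge1$, as happens when $\mathcal H=\mathbb R^n$. Run Algorithm 1 with $m=20000\,n$ and $f_k^{\rm lev}\equiv f^*$. Then, for an absolute constant $c_1>0$ and all $k$,*
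$$f(\hat x_k)-f^*\le2LD\,e^{-c_1k/n}.$$
*If moreover $\operatorname{dist}(x,S^*)\le\kappa(f(x)-f^*)^\theta$ on $C\cap B_*$ for some $\kappa,\theta>0$, then for all $k$,*
$$\|x_k-x_*\|^2\le2\kappa D(2LD)^\theta e^{-c_1\theta k/n}.$$

*Proof* Theorem 3.4(ii) gives $k\le c_0m\log(2LD/\varepsilon)$ whenever $0<\varepsilon<f(\hat x_k)-f^*$. This proves the first bound. For the second, (21) and the triangle inequality yield
$$\|x_k-x_*\|^2\le2D\big(D-\|\hat x_k-x_0\|\big)\le2D\operatorname{dist}(\hat x_k,S^*).\qquad∎$$

By the Łojasiewicz inequality, the error bound holds whenever $\mathcal H=\mathbb R^n$ and both $f$ and $C$ are semialgebraic. The algorithm does not use $\kappa$ or $\theta$.

## 4 Optimality of the complexity bound

### 4.1 A matching lower bound

The following estimate is essentially that of Nemirovski and Yudin [14]; see also [5]. We include the argument to show that knowing $f^*$ does not help.

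**Proposition 4.1** *Let $C=\mathcal H$ be infinite-dimensional and $x_0=0$. Fix $n\ge1$, $\bar D,\bar L>0$ and $0\le\bar w\le\bar L$. Consider the problems with $f^*=0$, $D\le\bar D$, $L\le\bar L$ and $w_n\le\bar w$. If a deterministic method guarantees $\min_{k\le N}f(x_k)\le\varepsilon$ on all of them, for every subgradient oracle, then*
$$N\ge n\log_{10}\frac{\bar L\bar D}{4\sqrt n\,\varepsilon}\qquad\text{and}\qquad N+1\ge\frac{\bar w^2\bar D^2}{16\,\varepsilon^2}.$$

*Proof* Take orthonormal vectors $e_1,\dots,e_d$. For each $i$ we maintain an integer $\nu_i$ and a number $z_i$, both initially zero, and the function
$$b_i(x):=10^{-\nu_i}\big(4^{\nu_i}|\langle e_i,x\rangle-z_i|+\tfrac14\big).$$
At the query $x_k$, choose $i$ maximizing $b_i(x_k)$, and $\eta=\pm1$ such that $\eta(\langle e_i,x_k\rangle-z_i)\ge0$. Define
$$\xi(x):=4^{\nu_i}\eta(\langle e_i,x\rangle-z_i),\qquad a_k(x):=10^{-\nu_i}\big(\xi(x)+\tfrac14\big).$$
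Return the value of $\max_{j\le k}a_j$ at $x_k$ and the gradient of a maximizing piece. Then replace $z_i$ by $z_i-\eta4^{-\nu_i}/2$, and increase $\nu_i$ by one.

The update does not increase $b_i$ anywhere, because
$$\tfrac1{10}\big(4|\xi+\tfrac12|+\tfrac14\big)\le|\xi|+\tfrac14.$$
Hence $a_j(x_k)\le a_k(x_k)$ for $j>k$. All answers are therefore valid for the 1-Lipschitz function $f:=\max\{0,a_0,\dots,a_N\}$.

For each $i$, the successive intervals $[z_i-4^{-\nu_i},z_i+4^{-\nu_i}]$ are nested. The interval created at step $k$ corresponds to $-\frac34\le\xi\le-\frac14$, where $a_k\le0$. Thus $f$ vanishes at the final point $\sum_iz_ie_i$, whose norm is at most $\sqrt d$.

At each of the queries $x_0,\dots,x_N$, some $\nu_i$ is at most $\lfloor N/d\rfloor$. Hence $f(x_k)\ge\frac1410^{-\lfloor N/d\rfloor}$. Rescaling the construction to Lipschitz constant $\lambda$ and radius $\bar D$, we get
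$$\min_{k\le N}f(x_k)\ge\frac{\lambda\bar D}{4\sqrt d}\,10^{-\lfloor N/d\rfloor}.$$
The choice $(d,\lambda)=(n,\bar L)$ has $w_n=0$ and gives the first bound. The choice $(d,\lambda)=(N+1,\bar w)$ has $w_n\le\bar w$ and gives the second, which is trivial if $\bar w=0$. ∎

If $\varepsilon\le\bar L\bar D/(32n)$, then $\bar L\bar D/(4\sqrt n\,\varepsilon)\ge(2\bar L\bar D/\varepsilon)^{1/2}$. In this range, Proposition 4.1 matches (3) up to an absolute constant.

### 4.2 Some comments and comparisons

#### 4.2.1 Bundle size

The theory in [4] is the same for all bundle sizes, although the experiments there favor larger bundles. Theorem 3.4 quantifies the benefit for Algorithm 1. Taking $m=1$ and $n=0$ gives the usual bound $O(L^2D^2/\varepsilon^2)$. A bundle of size proportional to $n$ replaces $L$ by $w_n$, at an additive cost of order $n\log(2LD/\varepsilon)$.

This also helps when the subgradients span an infinite-dimensional space. Let $f(x)=\varphi(Qx)$, where $\varphi$ is convex and 1-Lipschitz and $Q$ is a compact operator between Hilbert spaces, with singular values $\lambda_1\ge\lambda_2\ge\cdots$. An example is the residual $\|Qx-b\|$ of an integral equation of the first kind that is solvable in $C$. All subgradients lie in the image of the unit ball under $Q^*$, so $w_n\le\lambda_{n+1}$. If $f^*$ is known and $n$ is chosen according to $\varepsilon$, the bound (3) becomes

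- $O(\varepsilon^{-2/(1+2\alpha)}\log(1/\varepsilon))$ if $\lambda_n=O(n^{-\alpha})$ with $\alpha>0$;
- $O(\log^2(1/\varepsilon))$ if $\lambda_n$ decays geometrically.

#### 4.2.2 Unknown dimension

Suppose that $f^*$ is known and that $w_n=0$ for an unknown $n\ge1$. Run Algorithm 1 with $m=1,2,4,\dots$, restarting with the next value whenever a reweighting is requested. Every run has $\omega=0$. By the proof of Theorem 3.4(ii), it restarts or reaches accuracy $\varepsilon$ within $O(m\log(2LD/\varepsilon))$ oracle calls. By Lemma 3.2, no restart occurs once $m\ge20000\,n$. The total is therefore $O(n\log(2LD/\varepsilon))$, and properties (a) and (b) are retained.

#### 4.2.3 Target levels

Like the strongly convergent method of [4], Algorithm 1 needs information about $f^*$. Some information beyond the oracle is unavoidable if (b) is to hold. Take $\mathcal H=C=\mathbb R$, $x_0=0$ and $f(x)=\max\{-x,-a\}$ with $a>0$. Then $B_*=[0,a]$, while the oracle's answer at $0$ does not depend on $a$. For a deterministic method that uses only the oracle, the first evaluation point different from $0$ lies outside $B_*$ when $a$ is small.

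#### 4.2.4 Cost of an iteration

Our bounds count oracle calls and assume, as [4] does, that subproblems are solved exactly. Step 2 is harder than a projection, since it minimizes a smooth strongly convex function that is not quadratic. The barrier depends on $x$ only through at most $m$ affine functions, and is evaluated by a determinant of order at most $m$. The constants $20000$ and $c_0$ are large, and we have not tried to optimize them. We make no claim about practical performance.

## 5 Concluding comments

Under the assumptions of [4, Theorem 3.4], Algorithm 1 converges strongly to the solution nearest to the starting point, uses restricted memory, and evaluates $f$ only in $C\cap B_*$. When the optimal value is known, or approximated as in (20), and the bundle size is $20000\,n$, it also satisfies the bound (3). For small $\varepsilon$ this is the best possible order for deterministic methods. In that setting, the three properties together cost at most a constant factor in the worst-case number of oracle calls.
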